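# Minimax Estimation of Variance Components from Longitudinal Data with Corrupted Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust mixed-model procedures downweight individual visits, but the accuracy attainable for variance components under visit-level contamination has not been characterized. We study Gaussian mixed models in which an adversary replaces any $k$ of the $N$ visits. The covariance ranges over a convex class with a known noise floor and a known envelope. We show that the minimax error for a linear functional of the covariance is governed by an explicit convex program: Rao's quadratic estimation criterion, penalized for the influence of a visit.

With a fixed number of covariance parameters, well-conditioned residual covariance and random-effect designs of bounded leverage, the program gives the minimax error up to constants. These constants depend neither on the numbers of visits nor on the size of the random effects. Unknown $s$-sparse fixed effects in $p$ dimensions and corrupted covariates cost only a constant factor, provided that clean covariates are Gaussian and independent across visits, $s\log(pN)\lesssim\sqrt N$, and the within-subject degrees of freedom are of order $N$. An unknown $k$ costs at most $\sqrt{\log\log N}$.

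For arbitrary designs with bounded marginal variances and known fixed effects, a convex estimator attains the program within a factor $\log(eN/k)$. In that generality the factor is necessary.

## 1 Introduction

The linear mixed-effects model (Laird and Ware, 1982) separates population effects from variation between subjects. Its variance components describe heterogeneity in level and progression, and they enter every standard error and subject-level prediction. Being second moments, they are particularly exposed to recording errors.

Many robust estimators are available (Richardson and Welsh, 1995; Müller and Uhlig, 2001; Koller, 2016; Lopuhaä, 2022). Their guarantees concern breakdown points, influence functions and limit laws. Agostinelli and Yohai (2016) stressed the difference between contaminated subjects and contaminated cells, and bounded breakdown points for both. The difference matters: one bad visit in each of a collection of $T$-visit records affects a fraction $1/T$ of the visits and all of the subjects.

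Wang, Lu, Zhang and Ran (2026) recently combined visit-specific residual and leverage weights with sparse fixed effects. Their weights respond to an unknown contamination level, and they use the estimated random-effect covariance as a main criterion in simulations. Their theorems, however, concern only the fixed effects. This raises a basic question. For a given visit schedule, how well can the variance components be estimated when $k$ visits are wrong?

The minimax results that we know do not answer it. Li, Cai and Li (2022) obtain rates for variance components in high-dimensional mixed models with clean data. Chen, Gao and Ren (2018) and Ozminkowski, Jiang and Neykov (2026) treat independent, identically distributed vectors that are corrupted as a whole. Liu et al. (2021) allow coordinate-level corruption in mean estimation. In our problem the corrupted units are dependent, and that dependence is the quantity being estimated.

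This paper makes three contributions for Gaussian models, under the assumptions of Section 4.1.

1. We identify a convex program $\omega_k$ that bounds the minimax error from below for every design (Theorem 1).
2. We attain this bound up to constants in longitudinal models with bounded leverage and a fixed number of covariance parameters (Theorem 2). Follow-up may be arbitrarily long and unbalanced, the residuals may be serially correlated, and the random effects may be arbitrarily large. Under Assumption 3 the result allows sparse fixed effects and leverage points. Theorem 3 adapts to $k$.
3. For known fixed effects and bounded marginal variances, we remove the restrictions on the design and on the number of parameters. The price is a logarithm, which we show is unavoidable (Theorem 4 and Proposition 1).

Several ideas come from earlier work. The duality between a modulus and an estimator follows Donoho (1994), and the objective joins the quadratic estimators of Rao (1971) to the bounded-influence principle of Hampel et al. (1986). Couplings were used to study robustness under dependence by Papantoni-Kazakos and Gray (1979). Estimation by pairwise tests is due to Le Cam (1973) and Birgé (1983). To avoid logarithmic losses, we approximate a quadratic form by the free energy of a field in a random periodic potential. That argument uses the statistical tilt symmetry of Schulz et al. (1988); see also Dembin et al. (2024).

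Section 2 defines the model and the objective, and Section 3 constructs the estimators. Section 4 states the results, Section 5 evaluates them for two designs, and Section 6 concludes. Proofs follow the references.

## 2 Methodology

### 2.1 Model Specification

Subject $i=1,\dots,n$ has $T_i$ visits, and $N=\sum_iT_i$. The clean data satisfy
$$
Y_i=X_i\beta^\star+\xi_i,\qquad \xi_i=Z_ib_i+\varepsilon_i\sim N(0,V_i),\qquad V_i=R_i+Z_iDZ_i^\top,
$$
independently across subjects. We number all visits by $t=1,\dots,N$. The matrix $V=\mathrm{blkdiag}(V_1,\dots,V_n)$ belongs to a known compact convex set $\mathcal V$. All $N\times N$ matrices below have this block structure. The case $n=1$ is allowed, which accommodates crossed effects and relationship matrices.

An adversary knows the parameters, sees the clean data, and may randomize. It replaces $(X_t,Y_t)$ by arbitrary values for at most $k$ visits. Subject labels and the matrices $Z_i$ are unchanged.

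The target is a linear functional $\theta(V)$, such as an identifiable entry of $D$ or the residual variance. The minimax error is
$$
\mathcal R_k=\inf\Big\{x:\ \text{some }\hat\theta\text{ satisfies }\sup\mathbb P\big(|\hat\theta-\theta(V)|>x\big)\le\tfrac14\Big\},
$$
where the supremum runs over the parameters and the adversaries.

### 2.2 Influence-Penalized Objective

Fix a reference covariance $M\succeq I$ that describes the size of $\mathcal V$. If $D\preceq\bar D$, the natural choice is $M_i=I+Z_i\bar DZ_i^\top$. For symmetric $W$ put
$$
\nu_i(W)=\|M_i^{1/2}W_iM_i^{1/2}\|_F,\qquad \rho(W)=\max_t|M^{1/2}We_t|,
$$
where $|\cdot|$ is the Euclidean norm and $e_t$ is a coordinate vector. For real $k\ge1$ define
$$
\|W\|_k=\max\Big\{\Big(\sum_i\nu_i(W)^2\Big)^{1/2},\ \ k\rho(W),\ \ k\max_i\frac{\nu_i(W)}{T_i}\Big\}.
\tag{1}
$$
The first term measures the sampling error of $\xi^\top W\xi$. The second measures the effect of moving $k$ visits by one noise unit. The third measures the effect of spending the same budget on whole subjects. The dual norm is
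$$
|\Delta|_k=\max\{\operatorname{tr}(W\Delta):\|W\|_k\le1\}.
$$

Our objective is
$$
\omega_k=\min_W\Big\{\|W\|_k+\max_{\Delta\in\mathcal V-\mathcal V}\big[\theta(\Delta)-\operatorname{tr}(W\Delta)\big]\Big\}.
\tag{2}
$$
The second term is twice the worst-case bias of the quadratic estimator with its best intercept. By Fenchel duality for support functions,
$$
\omega_k=\max\{\theta(\Delta):\Delta\in\mathcal V-\mathcal V,\ |\Delta|_k\le1\}.
\tag{3}
$$
These two formulas imply, for $a\ge1$ and $V,V'\in\mathcal V$,
$$
\omega_{ak}\le a\,\omega_k,\qquad |\theta(V)-\theta(V')|\le\max\{1,|V-V'|_k\}\,\omega_k.
\tag{4}
$$

## 3 Computation

### 3.1 A Convex Estimator

Suppose that $\beta^\star$ is known, and let $y$ be the observed residual vector. Let $|z|_{(k)}$ denote the Euclidean norm of the $k$ entries of $z$ that are largest in absolute value.

**Algorithm 1.**

1. Set $k'=k\log(eN/k)$ and let $W$ attain $\omega_{k'}$ in (2).
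2. For a sufficiently large constant $C_0$, let $\hat z$ minimize $\|z-y\|_1$ over
$$
\mathcal K=\{z:\ |z|_{(k)}\le C_0\sqrt{k'},\ \ |Wz|_{(k)}\le C_0\rho(W)\sqrt{k'}\}.
$$
3. Return $\hat z^\top W\hat z$ plus the midrange of $\theta(V)-\operatorname{tr}(WV)$ over $\mathcal V$.

Each step is a convex optimization problem.

### 3.2 An Estimator Without Logarithmic Loss

Call nonnegative numbers $(\nu_i)$ *admissible* if $\sum_i\nu_i^2\le1$ and $\nu_i\le T_i/k$. Let $\mathcal F_k$ consist of the smooth functions $f(y)=\sum_if_i(y_i)$, with bounded first and second derivatives, such that:

- changing one coordinate arbitrarily changes $f$ by at most $1/k$;
- $|\partial_tf|\le1/k$ everywhere, for every $t$;
- $|M_i^{1/2}\nabla f_i|\le\nu_i$ everywhere, for some admissible $(\nu_i)$.

Write $\mathbb E_V$ for expectation under $N(0,V)$, and let $\bar f(y)=\mathbb Ef(y+\zeta)$ with $\zeta\sim N(0,M)$. Then $\bar f\in\mathcal F_k$ whenever $f\in\mathcal F_k$. For each pair $U,V\in\mathcal V$, Lemma 5 constructs $f_{UV}=-f_{VU}\in\mathcal F_k$ with
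$$
\mathbb E_V\bar f_{UV}-\mathbb E_U\bar f_{UV}\ge\gamma|V-U|_k,
\tag{5}
$$
where $\gamma>0$ is a constant. Let $m\ge1$ be the affine dimension of $\mathcal V$, and let $r_i=\operatorname{rank}(M_i-I)$.

**Algorithm 2.**

1. *Pilot fit*, omitted if $\beta^\star$ is known. Within subject $i$, form $\lfloor T_i/(r_i+1)\rfloor$ disjoint groups of $r_i+1$ visits. On each group choose a unit contrast orthogonal to the range of $M_i-I$. Apply these contrasts to the observed data to obtain pairs $(x_j',y_j')$. Let $\tilde\beta$ minimize, over $s$-sparse $\beta$,
$$
\Pi(\beta)=\max_{\|v\|_0\le2s}\Big|\sum_j\operatorname{sign}(x_j'^\top v)\operatorname{sign}(y_j'-x_j'^\top\beta)\Big|.
$$
2. *Comparisons.* Let $y$ be the observed residual vector at $\tilde\beta$, or at $\beta^\star$ if it is known. Take a maximal $\sqrt m$-separated subset of $(\mathcal V,|\cdot|_k)$. For points $U,V$ in this set, say that $V$ *beats* $U$ if
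$$
\bar f_{UV}(y)\ge\tfrac12(\mathbb E_U\bar f_{UV}+\mathbb E_V\bar f_{UV}).
$$
3. *Selection.* Return a point $\hat V_k$ of the set that minimizes the largest distance to a point that beats it.

The pilot is a version of regression depth (Rousseeuw and Hubert, 1999; Gao, 2020). We make no claim of computational efficiency for Algorithm 2.

## 4 Theoretical Properties

### 4.1 Notation and Assumptions

Fix $K\ge2$. The positive constants $c$ and $C$ depend only on $K$ and may change between occurrences. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

**Assumption 1 (Reference covariance).** Every $V\in\mathcal V$ satisfies $I\preceq V\preceq KM$, and some $V^\circ\in\mathcal V$ satisfies $M\preceq KV^\circ$.

**Assumption 2 (Bounded leverage).** For every $i$, the orthogonal projector onto the range of $M_i-I$ has diagonal entries at most $K/T_i$. In particular, $r_i\le K$.

**Assumption 3 (Fixed effects).** Either $\beta^\star$ is known, or all of the following hold:

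- $\beta^\star\in\mathbb R^p$ has at most $s$ nonzero entries, where $s$ is known and $s\log(pN)\le K\sqrt N$.
- The clean rows $X_t$ are independent $N(0,\Sigma_X)$ vectors, independent of $\xi$, with $\Sigma_X\succ0$ unknown.
- $\sum_i(T_i-r_i)\ge N/K$.

**Assumption 4 (Bounded marginal variance).** $M_{tt}\le K$ for every $t$.

**Remark.** Assumption 1 holds with $M_i=I+Z_i\bar DZ_i^\top$ when $I\preceq R_i\preceq KI$, $0\preceq D\preceq\bar D$, and $D=\bar D$ is allowed. Thus the residual scale is known within a constant factor, while $\bar D$ is arbitrary. Assumption 2 is automatic if $T_i\le K$, the bounded-visit setting of Wang et al. (2026). It also holds for random intercepts and slopes on equally spaced schedules of any length. Assumption 4 is used only in Theorem 4.

### 4.2 Theoretical Results

Throughout this subsection, $1\le k\le N$ is an integer.

**Theorem 1 (Lower bound).** Under Assumption 1, $\mathcal R_k\ge c\,\omega_k$, even if $\beta^\star$ is known.

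**Theorem 2 (Minimax error for longitudinal models).** Let Assumptions 1–3 hold, and suppose that at most $k^\star$ visits are corrupted, where $0\le k^\star\le N$. For $e^{-\sqrt N}\le\alpha<1$, with probability at least $1-\alpha$,
$$
|\hat V_k-V|_k\le C\Big(\sqrt m+\sqrt{\log(1/\alpha)}+\frac{k^\star}{k}\Big).
\tag{6}
$$
Consequently, for every linear functional $\theta$,
$$
c\,\omega_k\ \le\ \mathcal R_k\ \le\ C\sqrt m\,\omega_k .
$$

**Remark.** One estimator serves all functionals. The constants do not involve $n$, the $T_i$, $\bar D$ or $\Sigma_X$. The lower bound holds with $\beta^\star$ known and the covariates intact. For fixed $m$, sparse fixed effects and leverage points therefore do not change the order of the error.

**Theorem 3 (Unknown contamination level).** Under Assumptions 1–3, there is an estimator $\hat V$, not depending on $k$, with the following property. Whenever at most $k$ visits are corrupted, with probability at least $3/4$, simultaneously for all $\theta$,
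$$
|\theta(\hat V)-\theta(V)|\le C\sqrt{m+\log\log(3N)}\ \omega_k .
$$

**Theorem 4 (Arbitrary designs).** Let Assumptions 1 and 4 hold, and let $\beta^\star$ be known. With probability at least $3/4$, Algorithm 1 has error at most $C\omega_{k\log(eN/k)}$. Hence, whatever the dimension of $\mathcal V$,
$$
c\,\omega_k\le\mathcal R_k\le C\log(eN/k)\,\omega_k .
$$

**Proposition 1 (Necessity of the logarithm).** Let $T_i=1$ and $M=I$. Let $\mathcal V$ consist of the diagonal matrices with entries in $[1,2]$, and let $\theta(V)=\operatorname{tr}(V)/N$. There are absolute constants $c,\epsilon_0>0$ such that, for $\sqrt N\le k\le\epsilon_0N$,
$$
\omega_k\le\frac kN,\qquad \mathcal R_k\ge c\,\frac kN\log\frac Nk .
$$

**Remark.** With $\beta^\star$ known, this example satisfies all four assumptions. It shows that the factor in Theorem 4 is sharp, and that some dependence on $m$ is needed in Theorem 2.

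## 5 Application to Two Designs

Write $\epsilon=k/N$. Both corollaries assume Assumption 3, and $\asymp$ hides constants depending only on $K$.

### 5.1 Growth Curves

**Corollary 1.** Suppose that every subject has the same $T\times q$ design $Z$, with $T>q$, $Z^\top Z=TI$, and squared row norms at most $K$. Let $V_i=\sigma^2I+ZDZ^\top$, where $\sigma^2\in[1,2]$ and $0\preceq D\preceq\operatorname{diag}(\tau_1^2,\dots,\tau_q^2)$. Put $v_j=\tau_j^2+1/T$. For the target $D_{jl}$,
$$
\mathcal R_k\asymp\min\Big\{\tau_j\tau_l,\ \ \sqrt{v_jv_l}\,\big(n^{-1/2}+\epsilon\big)+\epsilon\sqrt{\max(v_j,v_l)}\Big\}.
$$

For $\tau_j\le1$, the error for $D_{jj}$ is $o(\tau_j^2)$ exactly when $n\to\infty$ and
$$
\tau_j^2\gg\frac1{T\sqrt n}+\frac{\epsilon}{\sqrt T}+\epsilon^2 .
$$
Additional visits thus reduce the contamination threshold until $T\asymp\epsilon^{-2}$. Additional subjects do not reduce it. The formula covers $\epsilon T\gg1$, where every subject may contain outliers.

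### 5.2 Relationship Matrices

**Corollary 2.** Let $n=1$ and $V=\sigma^2I+\tau^2G$, with $\sigma^2\in[1,2]$ and $\tau^2\in[0,1]$. Suppose that $0\preceq G\preceq(K-2)I$ has unit diagonal. Put $g=\|G-I\|_F^2/N>0$, and suppose that the rows of $G-I$ have squared norms at most $Kg$. For the target $\tau^2$,
$$
\mathcal R_k\asymp\min\Big\{1,\ \frac{N^{-1/2}+\epsilon}{\sqrt g}\Big\}.
$$

For a relationship matrix built from $q\gg N$ weakly correlated markers, $g$ is typically of order $N/q$. A corrupted fraction of order $\sqrt{N/q}$ then rules out consistent estimation of the genetic variance.

## 6 Conclusion

Under Assumptions 1–3 and with a fixed number of covariance parameters, program (2) determines the cost of corrupted visits up to constants. It depends only on the design and the parameter class, so it can be used to compare schedules before data are collected. It also provides a benchmark for weighted REML procedures.

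Three questions remain open: whether the logarithm-free bound can be attained efficiently, whether Assumption 2 can be dropped when the number of random effects is fixed, and whether the factor $\sqrt{\log\log N}$ is necessary.

## Proofs

### A.1. Auxiliary Lemmas

**Lemma 1 (Linear transport).** Suppose that $\Gamma_u=\Gamma_0+u(A+A^\top)\succ0$ for $u\in[0,1]$. There is a coupling of $\xi^0\sim N(0,\Gamma_0)$ and $\xi^1\sim N(0,\Gamma_1)$ such that, for every $t$,
$$
\|\xi^1_t-\xi^0_t\|_2\le\max_u|\Gamma_u^{-1/2}A^\top e_t|.
$$

*Proof.* Solve $d\xi^u/du=A\Gamma_u^{-1}\xi^u$. The covariance of $\xi^u$ satisfies a linear differential equation that $\Gamma_u$ also satisfies, with the same initial value. Hence $\xi^u\sim N(0,\Gamma_u)$. Coordinate $t$ of the velocity has standard deviation $|\Gamma_u^{-1/2}A^\top e_t|$, and we integrate over $u$. ∎

**Lemma 2 (Stability of expectations).** Let $g=\sum_ig_i(y_i)$ be smooth with bounded first and second derivatives. Fix a mean vector and covariances $\Gamma_0,\Gamma_1\succeq M$. Suppose that, under each Gaussian law with that mean and with covariance on the segment $[\Gamma_0,\Gamma_1]$,
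$$
\|\partial_tg\|_2\le\eta/k,\qquad \big\||M_i^{1/2}\nabla g_i|\big\|_2\le\eta\nu_i,
$$
where $(\nu_i)$ is admissible. Then the expectations of $g$ at the two endpoints differ by at most $\eta|\Gamma_1-\Gamma_0|_k$.

*Proof.* At a point $\Gamma$ of the segment, the derivative of the expectation is $\frac12\operatorname{tr}\{W(\Gamma_1-\Gamma_0)\}$, where $W=\mathbb E\nabla^2g$. Gaussian integration by parts gives $W\Gamma^{1/2}=\mathbb E[\nabla g\,z^\top]$, where $z$ is the standardized vector. Bessel's inequality and $\Gamma\succeq M$ yield $\rho(W)\le\eta/k$ and $\nu_i(W)\le\eta\nu_i$. Thus $\|W\|_k\le\eta$. ∎

The next lemma is what removes the logarithm. Clipping the coordinates of $Wx$ does not in general produce a gradient, so we construct a potential directly.

**Lemma 3 (Convex approximation with bounded influence).** Let $W\succeq0$ have row norms at most $\rho_j>0$, and let $0<\eta\le1/2$. There is a smooth convex function $F$ such that, for every $j$,
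$$
\sup|\partial_jF|\le\rho_j/\eta,\qquad \|\partial_jF(x)-(Wx)_j\|_2\le4\eta\rho_j\quad\text{when }x\sim N(0,I).
$$

*Proof.* Put $\ell_j=\rho_j/\eta$, and choose $\kappa>0$ with $\kappa W_{jj}\le\eta^2\rho_j^2$ for all $j$. Define
$$
H(\sigma)=\sum_j\ell_j\big\{x_j\sin(\sigma_j/\ell_j)+x_j'\big(\cos(\sigma_j/\ell_j)-1\big)\big\},
$$
$$
\Psi(x,x')=\kappa\log\mathbb E_{\sigma\sim N(0,\kappa W)}\,e^{H(\sigma)/\kappa}.
$$
The function $\Psi$ is convex and has bounded first and second derivatives. Let $\langle\cdot\rangle$ denote the average over $\sigma$ under the law tilted by $e^{H/\kappa}$. Then
$$
\partial_{x_j}\Psi=\ell_j\langle\sin(\sigma_j/\ell_j)\rangle,\qquad
\partial_{x_j'}\Psi=\ell_j\langle\cos(\sigma_j/\ell_j)-1\rangle .
$$
Since $\sin^2a+(\cos a-1)^2\le a^2$,
$$
(\partial_{x_j}\Psi)^2+(\partial_{x_j'}\Psi)^2\le\langle\sigma_j^2\rangle .
\tag{7}
$$
From now on, $z=(x,x')$ is standard Gaussian and $\mathbb E$ averages over $z$.

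*Step 1: the tilted variance.* A deterministic translation of $\sigma$ rotates each pair $(x_j,x_j')$ in the trigonometric part of $H$. The remaining term $-\sum_j\ell_jx_j'$ does not involve $\sigma$ and has mean zero. Hence $\mathbb E\log\mathbb E_\sigma e^{H(\sigma+h)/\kappa}$ does not depend on $h$. The Gaussian shift formula, with $h=\lambda\kappa We_j$, gives
$$
\mathbb E\log\langle e^{\lambda\sigma_j}\rangle=\lambda^2\kappa W_{jj}/2 .
$$
In the shifted representation, the derivatives in $\lambda$ are bounded near zero by polynomials in $|z|$. We may therefore differentiate twice at zero, which gives
$$
\mathbb E\big\langle(\sigma_j-\langle\sigma_j\rangle)^2\big\rangle=\kappa W_{jj}\le\eta^2\rho_j^2 .
\tag{8}
$$

*Step 2: the tilted mean.* Integration by parts in $\sigma$ gives $\langle\sigma\rangle=W\langle\nabla_\sigma H\rangle$. Thus
$$
\langle\sigma_j\rangle-(Wx)_j=\sum_l\frac{W_{jl}}{\ell_l}\big(x_l\partial_{x_l'}-x_l'\partial_{x_l}\big)\Psi=z^\top A\nabla\Psi .
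$$
Here $A$ is antisymmetric, with $2\times2$ blocks whose off-diagonal entries are $\pm W_{jl}/\ell_l$. For the vector field $v=A\nabla\Psi$, two Gaussian integrations by parts give
$$
\mathbb E(z^\top v-\operatorname{div}v)^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\{(\nabla v)^2\}.
$$
Write $P=\nabla^2\Psi\succeq0$. Then $\operatorname{div}v=\operatorname{tr}(AP)=0$, and
$$
\operatorname{tr}\{(AP)^2\}=-\|P^{1/2}AP^{1/2}\|_F^2\le0 .
$$
Set $u^2=\max_l\mathbb E\langle\sigma_l^2\rangle/\ell_l^2$, which is finite by (8) and the formula for $\langle\sigma\rangle$. Using (7),
$$
\mathbb E\big(\langle\sigma_j\rangle-(Wx)_j\big)^2\le\sum_lW_{jl}^2u^2\le\rho_j^2u^2 .
\tag{9}
$$

*Step 3: conclusion.* We have $\|(Wx)_j\|_2\le\rho_j$. Together with (8) and (9), this gives $u\le\eta(1+u+\eta)$, so $u\le3\eta$. Therefore
$$
\mathbb E\big\langle(\sigma_j-(Wx)_j)^2\big\rangle\le10\eta^2\rho_j^2 .
$$
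The sine is 1-Lipschitz and $|a-\sin a|\le|a|^3/6$. It follows that
$$
\|\partial_{x_j}\Psi-(Wx)_j\|_2\le\sqrt{10}\,\eta\rho_j+\tfrac{\sqrt{15}}6\eta^2\rho_j\le4\eta\rho_j .
$$
Take $F(x)=\mathbb E_{x'}\Psi(x,x')$ and apply Jensen's inequality. ∎

**Lemma 4 (Tests for bounded covariances).** Let $0\preceq V_0,V_1\preceq KI$, in any dimension, and let $W'$ be symmetric with row norms $\rho_j$. There is a smooth $f$ such that changing $y_j$ changes $f$ by at most $C\rho_j$, and
$$
|\partial_jf|\le C\rho_j,\qquad|\nabla\partial_jf|\le C\rho_j,\qquad
\mathbb E_{V_1}f-\mathbb E_{V_0}f\ge\operatorname{tr}\{W'(V_1-V_0)\}.
$$

*Proof.* Discard the coordinates with $\rho_j=0$. Let $\eta\le1/2$ be a small absolute constant, and put $\Gamma=\eta(V_1-V_0)/K$. Then $\|\Gamma\|_{\rm op}\le\eta$. We first separate $N(0,I)$ from $N(0,I+\Gamma)$. The constants in Steps 1–3 are absolute and do not depend on $\eta$.

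*Step 1: optimality conditions.* Let $W$ maximize $\operatorname{tr}(W\Gamma)$ over symmetric matrices with row norms at most $\rho_j$, and call the maximum $\Omega$. The Karush–Kuhn–Tucker conditions give $\Lambda=\operatorname{diag}(\lambda_j)\succeq0$ with
$$
\Gamma=\Lambda W+W\Lambda,\qquad\Omega=2\operatorname{tr}(\Lambda W^2)=2\sum_j\lambda_j\rho_j^2 .
$$
Split $W=W_+-W_-$ into its positive and negative parts. Both have row norms at most $\rho_j$, because $W^2=W_+^2+W_-^2$. We may assume that
$$
\operatorname{tr}(W_+\Gamma)=2\operatorname{tr}(\Lambda W_+^2)\ge\Omega/2 .
$$
Otherwise, exchange $V_0$ and $V_1$, negate $W$ and $W'$, and negate the final function.

If $\mu>0$ is an eigenvalue of $\Lambda^{1/2}W_+\Lambda^{1/2}$, then $W_+\Lambda x=\mu x$ for some nonzero $x$ in the range of $W_+$. For that vector, $x^\top\Gamma x=2\mu|x|^2$. Hence
$$
\Lambda^{1/2}W_+\Lambda^{1/2}\preceq(\eta/2)I .
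\tag{10}
$$

*Step 2: a bounded randomization.* For $|a|\le1/2$, consider the density $\varphi(x)(1+a\operatorname{sign}x)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Its distribution function is $\Phi(x)-a\Phi(-|x|)$. Its quantiles are $\sqrt{2\pi}$-Lipschitz in $a$, since $\Phi(-|x|)/\varphi(x)\le\sqrt{\pi/2}$.

Let $\psi(y,u)$ be its $u$-quantile at $a=\frac12\sin y$. For uniform $U$,
$$
|\psi(y,u)-\psi(y',u)|\le\sqrt{\pi/2}\,|\sin y-\sin y'|,
$$
$$
\mathbb E\psi(y,U)=\frac{\sin y}{\sqrt{2\pi}},\qquad\mathbb E\psi(y,U)^2=1 .
$$
If $y$ is a symmetric random variable independent of $U$, then $\psi(y,U)$ is standard normal.

Take $F$ from Lemma 3 for $W_+$. Set $g(y)=\mathbb E_UF\big((\psi(y_j,U_j))_j\big)$, with independent uniforms $U_j$. Changing $y_j$ changes $g$ by at most $3\rho_j/\eta$.

*Step 3: the gap.* Lemma 1 with $A=\Lambda W$ couples $\xi^0\sim N(0,I)$ and $\xi^1\sim N(0,I+\Gamma)$ so that $\|\xi_j^1-\xi_j^0\|_2\le\sqrt2\lambda_j\rho_j$. Apply $\psi$ to both vectors with the same uniforms, and call the results $x^0$ and $x^1$. Then $x^0\sim N(0,I)$, and $d=x^1-x^0$ satisfies $\|d_j\|_2\le2\lambda_j\rho_j$. By (10), $\mathbb E\,d^\top W_+d\le\eta\Omega$. Convexity and Lemma 3 now give
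$$
\begin{aligned}
\mathbb E_{I+\Gamma}g-\mathbb E_Ig&\ge\mathbb E\,d^\top\nabla F(x^0)\ \ge\ \mathbb E\,d^\top W_+x^0-4\eta\Omega\\
&\ge\tfrac12\operatorname{tr}\{W_+(\mathbb Ex^1x^{1\top}-I)\}-5\eta\Omega .
\end{aligned}
$$
The matrix $\mathbb Ex^1x^{1\top}-I$ has zero diagonal. Its off-diagonal entries are
$$
\frac1{2\pi}e^{-1-(\Gamma_{jj}+\Gamma_{ll})/2}\sinh\Gamma_{jl}=c_0\Gamma_{jl}\{1+O(\eta)\},\qquad c_0=\frac1{2\pi e}.
$$
Applying the Cauchy–Schwarz inequality along rows gives $\sum_{j,l}|(W_+)_{jl}\Gamma_{jl}|\le2\sum_j\lambda_j\rho_j^2=\Omega$. The gap of $g$ is therefore at least
$$
(c_0/4-C\eta)\,\Omega-\frac{c_0}2\sum_j\rho_j|\Gamma_{jj}| .
$$
The function $g_2(y)=-\sum_j\rho_j\operatorname{sign}(\Gamma_{jj})\cos y_j$ has gap at least $\frac12e^{-3/4}\sum_j\rho_j|\Gamma_{jj}|$, which offsets the last term. For small $\eta$, the gap of $g+g_2$ is at least $c_0\Omega/8$.

*Step 4: rescaling.* Let $\zeta\sim N(0,(K/\eta)I-V_0)$, and define
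$$
f(y)=\frac{8K}{c_0\eta}\,\mathbb E\,(g+g_2)\big(\sqrt{\eta/K}\,(y+\zeta)\big).
$$
Its gap between $V_0$ and $V_1$ is at least $(K/\eta)\Omega\ge\operatorname{tr}\{W'(V_1-V_0)\}$.

Since $\operatorname{Cov}\zeta\succeq I$, we can write $f(y)=\mathbb Ef_*(y+z)$ with $z$ standard Gaussian, where $f_*$ varies by at most $C\rho_j$ in coordinate $j$. Then
$$
\partial_jf=\mathbb E[f_*(y+z)z_j],\qquad\partial_l\partial_jf=\mathbb E[f_*(y+z)(z_lz_j-\delta_{lj})].
$$
In both formulas we may subtract from $f_*$ its value with the $j$th argument set to zero. The difference is bounded by $C\rho_j$, so Bessel's inequality gives both derivative bounds. ∎

**Lemma 5 (Tests for longitudinal covariances).** Under Assumptions 1 and 2, there is $\gamma>0$, depending only on $K$, such that (5) holds for all $U,V\in\mathcal V$ and all $k\ge1$.

*Proof.* Put $\Delta=V-U$. Choose $W$ with $\|W\|_k\le1$ and $\operatorname{tr}(W\Delta)=|\Delta|_k$. The numbers $\nu_i(W)$ are admissible. In Steps 1–3 we fix a subject and drop the index $i$. Write
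$$
M=I+Q(\mu-I)Q^\top,
$$
where $Q$ is $T\times r$ with orthonormal columns and $\mu=\operatorname{diag}(\mu_1,\dots,\mu_r)\succeq I$. If $r=0$, Lemma 4 applies directly to $U+M$, $V+M$ and $W$, and no further work is needed for this subject.

*Step 1: local contrasts.* The rows $p_t$ of $\sqrt TQ$ satisfy $|p_t|^2\le K$ and $\sum_tp_tp_t^\top=TI$. After any $T/(2K)$ or fewer rows are removed, the sum is still at least $TI/2$. Some remaining row is then at distance at least $1/\sqrt2$ from any given proper subspace.

Greedy selection therefore gives $b\ge T/(2K^2)$ disjoint sets $B$ of $r$ visits with $|\det(\sqrt TQ_B)|\ge2^{-r/2}$. Since the rows are bounded, $\|Q_B^{-1}\|_{\rm op}\le C\sqrt T$.

Assign the visits to these sets cyclically, starting from a uniformly random set. With $B(t)$ the set assigned to $t$, define
$$
(Sy)_t=y_t-e_t^\top Q\,Q_{B(t)}^{-1}\,y_{B(t)} .
$$
The matrix $S$ has entries bounded by $C$ and at most $C$ nonzero entries in each row and column. Also $SQ=0$.

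Define vectors $u_{aB}$, supported on $B$, and statistics $\ell_a$ by
$$
u_{aB}^\top y=\mu_a^{-1/2}(Q_B^{-1}y_B)_a,\qquad \ell_a(y)=\frac1b\sum_Bu_{aB}^\top y,\qquad a=1,\dots,r.
$$
Averaging over the random assignment gives
$$
(\mathbb ES)y+Q\mu^{1/2}\ell(y)=y .
\tag{11}
$$
We have $|u_{aB}|\le C\sqrt{T/\mu_a}$ and $Q^\top u_{aB}=e_a/\sqrt{\mu_a}$. Hence any combination $w=b^{-1}\sum_B\chi_Bu_{aB}$ satisfies
$$
|w_t|\le\frac{C|\chi_B|}{\sqrt{T\mu_a}}\quad(t\in B),\qquad w^\top Mw\le\frac Cb\sum_B\chi_B^2 .
\tag{12}
$$

*Step 2: reduction to bounded covariance.* Take independent copies $S_1,S_2$ of $S$, and let $Jy=(S_1y,S_2y,\ell(y))$. By Step 1, $JMJ^\top\preceq CI$. Put
$$
A_1=(I,\ 0,\ Q\mu^{1/2}),\qquad A_2=(0,\ I,\ Q\mu^{1/2}),
$$
and let $W'$ be the symmetric part of $A_1^\top WA_2$. By (11) and independence,
$$
\mathbb E\operatorname{tr}(W'J\Delta J^\top)=\operatorname{tr}(W\Delta).
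$$
Fix $S_1,S_2$ for which this trace is at least its mean.

Note that $A_jA_j^\top\preceq2M$, that $Q\mu^{1/2}=M^{1/2}Q$, and that $\|Qe_a\|_1\le\sqrt T$. These facts give the following bounds.

- $\|W'\|_F\le2\nu$.
- Each row of $W'$ indexed by a contrast has norm at most $C/k$.
- The row indexed by $\ell_a$ has norm $\rho_a'\le C\min\{\nu,\sqrt{T\mu_a}/k\}$.

Apply Lemma 4 to $J(U+M)J^\top$, $J(V+M)J^\top$ and $W'$. It gives a function $F$ with
$$
\mathbb E_{V+M}F(Jy)-\mathbb E_{U+M}F(Jy)\ge\operatorname{tr}(W\Delta).
\tag{13}
$$

*Step 3: robust averages.* Put $h_a=\sqrt{1+T/\mu_a}$. For $L\ge1$ define
$$
\tilde\ell_a(y)=\frac1b\sum_BLh_a\sin\Big(\frac{u_{aB}^\top y}{Lh_a}\Big),\qquad f(y)=F(S_1y,S_2y,\tilde\ell(y)).
$$
Changing one visit changes at most $C$ contrasts, and it moves $\tilde\ell_a$ by at most $CL\{1/T+1/\sqrt{T\mu_a}\}$. The bounds of Step 2 and $\nu\le T/k$ show that $f$ changes by at most $CL/k$. The chain rule and (12) also give
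$$
|\partial_tf|\le C/k,\qquad|M^{1/2}\nabla f|\le C\nu .
$$

Now let $y$ be centered Gaussian with covariance at most $(K+1)M$. Then $u_{aB}^\top y$ has standard deviation at most $Ch_a$. The gradient of $\tilde\ell_a-\ell_a$ has the form in (12), with
$$
\chi_B=\cos\{u_{aB}^\top y/(Lh_a)\}-1,\qquad\|\chi_B\|_2\le CL^{-2}.
$$
The function $\tilde\ell_a-\ell_a$ is odd, so the Gaussian Poincaré inequality gives $\|\tilde\ell_a-\ell_a\|_2\le CL^{-2}$.

The gradient of $g=f-F\circ J$ is a sum of two terms. One comes from the change in the Jacobian of the inner map and is controlled by (12). The other comes from the change in the argument of $\nabla F$. It is controlled by the bound on $|\nabla\partial_jF|$ in Lemma 4, because only $r\le K$ arguments change. Together they give
$$
\|\partial_tg\|_2\le CL^{-2}/k,\qquad\big\||M^{1/2}\nabla g|\big\|_2\le CL^{-2}\nu .
$$

*Step 4: summation.* Sum the functions $f$ over subjects. By (13) and Lemma 2, the sum has gap at least $(1-CL^{-2})|\Delta|_k$ between $U+M$ and $V+M$. Fix $L$ large, depending only on $K$, and divide by a constant to obtain a member of $\mathcal F_k$. Finally, $\mathbb E_{V+M}f=\mathbb E_V\bar f$. We make this choice once for each unordered pair and set $f_{VU}=-f_{UV}$. ∎

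**Lemma 6 (Pilot fit).** Let Assumptions 1–3 hold, with $\beta^\star$ unknown. Put $\delta=C_1(k^\star/N+N^{-1/4})$, where $C_1$ is sufficiently large in terms of $K$. If $\delta\le1$, then with probability at least $1-Ce^{-2\sqrt N}$,
$$
|\Sigma_X^{1/2}(\tilde\beta-\beta^\star)|\le\delta,\qquad
|Xh|\le C\sqrt N\,|\Sigma_X^{1/2}h|\ \ \text{for all $2s$-sparse }h,
$$
where $X$ is the clean design.

*Proof.* The second claim follows from the usual bound on the norm of a Gaussian matrix and a union bound over supports.

For the first claim, there are at least $N/\{K(K+1)\}$ contrasts. They have disjoint supports, so at most $k^\star$ are corrupted. The clean $x_j'$ are independent $N(0,\Sigma_X)$ vectors. The clean errors $\xi'$ are independent of them, with $I\preceq\operatorname{Cov}\xi'\preceq KI$.

Condition on $\xi'$. As $v$ and $h$ range over $2s$-sparse vectors, the summands $\operatorname{sign}(x_j'^\top v)\operatorname{sign}(\xi_j'-x_j'^\top h)$ form at most $(CpN)^{4s}\le e^{C\sqrt N}$ sign patterns. By symmetrization and the bounded-differences inequality, their sum is uniformly within $CN^{3/4}$ of its conditional mean, with probability at least $1-e^{-2\sqrt N}$.

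That mean is zero when $h=0$. When $v=h$ and $|\Sigma_X^{1/2}h|\ge\delta$, its absolute value is
$$
\sum_j\mathbb P\big(|x_j'^\top h|>|\xi_j'|\ \big|\ \xi'\big)\ge0.3\,\#\{j:|\xi_j'|\le\delta\}.
$$
The count has expectation at least $cN\delta$. Write $\xi'$ as a Gaussian vector plus independent standard noise. Given the first vector, Hoeffding's inequality applies to the count. Its conditional mean is a $\sqrt N$-Lipschitz function of that vector, so Gaussian concentration applies too. The count therefore exceeds $cN\delta-CN^{3/4}$ with the required probability.

Corruption changes $\Pi$ by at most $2k^\star$. For large $C_1$, we conclude that $\Pi(\beta)>\Pi(\beta^\star)$ for every $s$-sparse $\beta$ with $|\Sigma_X^{1/2}(\beta-\beta^\star)|\ge\delta$. ∎

### A.2. Theorems and Propositions

**Proof of Theorem 1.** Fix $\beta^\star$ and leave the covariates unchanged, so that the relevant observation is $\xi$. Pinsker's inequality gives
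$$
\mathrm{TV}\{N(0,\Gamma),N(0,\Gamma')\}\le\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|_F
\tag{14}
$$
whenever the right side is at most $1/2$.

Let $\Delta=V_1-V_0$ attain (3). Dualizing the three terms in (1) gives
$$
\Delta=M^{1/2}(E+E')M^{1/2}+\tfrac12(BM^{1/2}+M^{1/2}B^\top),
$$
where $E$ and $E'$ are symmetric and
$$
\|E\|_F\le1,\qquad\sum_iT_i\|E_i'\|_F\le k,\qquad\sum_t|B^\top e_t|\le k .
$$
For a small $a>0$ depending only on $K$, define
$$
\begin{aligned}
U_0&=\tfrac12(V^\circ+V_0),&U_1&=U_0+a\Delta,\\
U_2&=U_1-aM^{1/2}EM^{1/2},&U_3&=U_2-aM^{1/2}E'M^{1/2}.
\end{aligned}
$$
Both $U_0$ and $U_1$ belong to $\mathcal V$ and dominate $M/(2K)$. By (14), the laws with covariances $U_1$ and $U_2$ are within total variation $Ca$. We now couple $N(0,U_0)$ to $N(0,U_2)$, subject by subject.

Subjects with $\|E_i'\|_F>a^{-1/2}$ have at most $\sqrt a\,k$ visits in total. Couple them independently.

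For every other subject, $U_{3,i}\succeq\frac34U_{1,i}$ if $a$ is small. The segment from $U_{0,i}-I/2$ to $U_{3,i}-I/2$ then dominates $M_i/(8K)$. Lemma 1, with $A=\frac a2B_iM_i^{1/2}$, couples its endpoints with coordinate displacements of $L^2$ norm at most $Ca|B^\top e_t|$.

Add independent $N(0,1/2)$ noise to each coordinate, using maximal couplings. This couples $U_{0,i}$ to $U_{3,i}$, and visit $t$ changes with probability at most $Ca|B^\top e_t|$. Next, (14) couples $U_{3,i}$ to $U_{2,i}$ so that the subject changes with probability at most $Ca\|E_i'\|_F$.

The expected number of changed visits is at most $C\sqrt a\,k$. Under $U_0$, the adversary samples from this coupling and abandons the changes if they exceed $k$. The resulting law is within total variation $C\sqrt a\le1/4$ of the clean law under $U_1$.

The two target values differ by $a\omega_k$. An estimator with error less than $a\omega_k/2$, with probability $3/4$ under each law, would force total variation at least $1/2$. Hence $\mathcal R_k\ge a\omega_k/2$. ∎

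**Proof of Theorem 2.** The argument for (6) works for every real $k\ge1$. First note that
$$
|V-V'|_k\le C\min\{\sqrt N,N/k\}\qquad(V,V'\in\mathcal V).
\tag{15}
$$
Indeed, $M^{-1/2}(V-V')M^{-1/2}$ has operator norm at most $K$. The nuclear norm of $M_i^{1/2}W_iM_i^{1/2}$ is at most $\sqrt{T_i}\,\nu_i(W)$. Splitting off its projection on the range of $M_i-I$ shows that it is also at most $T_i\rho(W)+\sqrt{r_i}\,\nu_i(W)$.

By (15), bound (6) holds deterministically if $N\le C$ or $k^\star\ge N/C$. We may thus assume that $N$ is large and that $\delta\le1$ in Lemma 6. The event $\mathcal E$ of that lemma then has probability at least $1-\alpha/2$. Put
$$
x=1+k^\star/k,\qquad\lambda=\min\{1,\sqrt N/k\}.
$$

*Step 1: a single test.* Fix $f\in\mathcal F_k$. We claim that, for all $u\ge0$,
$$
\mathbb P\big(\{|\bar f(y)-\mathbb E_V\bar f|>Cx+u\}\cap\mathcal E\big)\le4e^{-cu^2}.
\tag{16}
$$
With $\tilde h=\tilde\beta-\beta^\star$, we have $|\bar f(y)-\bar f(\xi-X\tilde h)|\le k^\star/k$. Since $|V^{1/2}\nabla\bar f|\le\sqrt K$, the variable $\bar f(\xi)$ has Gaussian concentration about $\mathbb E_V\bar f$. This proves (16) when $\beta^\star$ is known.

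Otherwise, we must bound $|\bar f(\xi-Xh)-\bar f(\xi)|$ over all $2s$-sparse $h$ with $|\Sigma_X^{1/2}h|\le\delta$. Condition on $\xi$ and fix such an $h$. Then $Xh\sim N(0,|\Sigma_X^{1/2}h|^2I)$. By Lemma 2, the conditional mean of $\bar f(\xi-Xh)$ differs from $\bar f(\xi)$ by at most
$$
\delta^2|I|_k\le\delta^2\sqrt N\lambda\le Cx .
$$
The function $\bar f$ is $\lambda$-Lipschitz, so the fluctuation about this mean is sub-Gaussian with scale $\delta\lambda\le1$.

Take a $\delta/N$-net on each support, in the norm $|\Sigma_X^{1/2}\cdot|$. There are at most $(3pN)^{2s}\le e^{C\sqrt N}$ points in total. A union bound over them costs $C\delta\lambda N^{1/4}\le Cx$. On $\mathcal E$, the discretization error is at most $C$. This proves (16).

*Step 2: selection.* Let $U$ be a point of the separated set within $\sqrt m$ of the true $V$. Lemma 2 gives $|\mathbb E_V\bar f-\mathbb E_U\bar f|\le\sqrt m$ for all $f\in\mathcal F_k$. If a point $U'$ at distance $d$ from $U$ beats $U$, then (5) implies
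$$
\bar f_{UU'}(y)-\mathbb E_V\bar f_{UU'}\ge\gamma d/2-\sqrt m .
$$
Let $R=C_2\{\sqrt m+\sqrt{\log(1/\alpha)}+x\}$ with $C_2$ large. For $d\ge R$, (16) bounds the probability of this event, intersected with $\mathcal E$, by $4e^{-cd^2}$.

By volume comparison, at most $(1+2d/\sqrt m)^m\le e^{2d\sqrt m}$ points of the set lie within distance $d$ of $U$. Summing over shells of unit width shows that, with probability at least $1-\alpha$, every point that beats $U$ is within $R$ of $U$.

On that event, any point farther than $R$ from $U$ is beaten by $U$. Its selection criterion exceeds $R$, whereas that of $U$ is at most $R$. Hence $|\hat V_k-U|_k\le R$, which proves (6). The bounds on $\mathcal R_k$ follow from (4) and Theorem 1, with (15) covering bounded $N$. ∎

**Proof of Theorem 3.** Bounded $N$ is again covered by (15). Otherwise put $J=\lceil\log_2N\rceil$ and $\alpha=1/(4J+4)$. Let $R$ be the right side of (6) with $k^\star/k=1$, and define
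$$
\mathcal B_j=\{U\in\mathcal V:|U-\hat V_{2^j}|_{2^j}\le R\},\qquad j=0,\dots,J.
$$
Find the smallest $j$ for which $\bigcap_{l\ge j}\mathcal B_l$ is nonempty, and let $\hat V$ be a point of that intersection.

Choose $j_0$ with $k\le2^{j_0}<2k$. With probability at least $3/4$, the true $V$ belongs to $\mathcal B_l$ for every $l\ge j_0$. On that event $\hat V\in\mathcal B_{j_0}$, so
$$
|\hat V-V|_k\le2|\hat V-V|_{2^{j_0}}\le4R .
$$
Now apply (4). ∎

**Proof of Theorem 4.** Suppose that the coordinates of $z$ are centered Gaussian with variances at most $v$, with any dependence. For $u=4v\log(eN/k)$,
$$
\mathbb E|z|_{(k)}^2\le ku+\sum_t\mathbb E(z_t^2-u)_+\le Cvk' .
$$
We have $\operatorname{Var}\xi_t\le K^2$ and $\operatorname{Var}(W\xi)_t\le K\rho(W)^2$. For large $C_0$, Markov's inequality therefore gives $\mathbb P(\xi\in\mathcal K)\ge7/8$.

On this event, put $d=\hat z-\xi$ and let $A$ be the corrupted set. As in $\ell_1$ decoding (Candès and Tao, 2005), the inequality $\|\hat z-y\|_1\le\|\xi-y\|_1$ gives $\|d_{A^c}\|_1\le\|d_A\|_1$. Hence $\|d\|_1\le2\sqrt k\,|d|_{(k)}$.

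Let $w=W(\hat z+\xi)$. Outside its $k$ largest entries, $|w_t|\le|w|_{(k)}/\sqrt k$. Consequently,
$$
|\hat z^\top W\hat z-\xi^\top W\xi|=|d^\top w|\le3|d|_{(k)}|w|_{(k)}\le Ck'\rho(W)\le C\|W\|_{k'} .
$$
Moreover, $\operatorname{Var}(\xi^\top W\xi)\le2K^2\|W\|_{k'}^2$. The bias of the clean quadratic estimator is at most half of the second term in (2). Chebyshev's inequality at level $1/8$ proves the error bound, and (4) and Theorem 1 give the final display. ∎

**Proof of Proposition 1.** Taking $W=I/N$ in (2) gives $\omega_k\le\epsilon=k/N$.

For the lower bound, let $j=\lfloor\frac12\log_{10}(1/\epsilon)\rfloor$, which is large when $\epsilon_0$ is small. Put $u(x)=e^{-x^2/(4j)}$, and let $g$ be the probability density proportional to $\{u(1-u)\}^j$.

The region $0.4\le u\le0.6$ shows that the normalizing integral is at least $c\sqrt j\,(0.24)^j$. The region $u\ge0.9$ contributes at most $C\sqrt j\,(0.09)^j$, and outside it $x^2\ge0.4j$. Hence $\int x^2g\ge j/3$ for large $j$.

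The binomial theorem expresses $g$ as a signed combination of centered normal densities with variances $2j/(j+l)\in[1,2]$, for $l=0,\dots,j$. Let $\pi$ be the signed mixing measure. It has total mass one, mean $\int x^2g$, and total variation norm at most $C2^j/(0.24)^j\le10^j$.

Take the positive and negative parts of $(\epsilon/20)(\pi-\delta_1)$, where $\delta_1$ is the point mass at one. They have equal mass, at most $\sqrt\epsilon$. Complete each to a probability measure by adding mass at one. This gives two priors on $[1,2]$ with the following properties.

- Their means differ by at least $(\epsilon/20)(j/3-1)$.
- Their normal scale mixtures are within total variation $\epsilon/20$.

Draw the $N$ variances independently from either prior. Then $\operatorname{Var}\theta\le\sqrt\epsilon/N$. Since $N\epsilon^2\ge1$, the target is within $\epsilon$ of its prior mean with probability at least $1-\sqrt\epsilon$.

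Coordinatewise maximal coupling of the two mixtures changes at most $k/20$ visits in expectation. An adversary that abandons the coupling when it exceeds the budget brings the observed laws within total variation $1/20$. An estimator with error at most $\epsilon j/200$, with probability $3/4$, would distinguish these laws with each error probability at most $1/4+\sqrt\epsilon$. This is impossible for small $\epsilon_0$. ∎

**Proof of Corollary 1.** Take $M_i=I+Z\operatorname{diag}(\tau_j^2)Z^\top$. Assumptions 1 and 2 hold and $m\le C$, so it suffices to evaluate $\omega_k$. The vectors $z_j=Ze_j/\sqrt T$ are orthonormal eigenvectors of $M_i$ with eigenvalues $Tv_j$. Let $P$ project onto their orthogonal complement, and set
$$
W_i=\frac1{nT}\Big\{\frac{z_jz_l^\top+z_lz_j^\top}2-\mathbf 1_{\{j=l\}}\frac P{T-q}\Big\}.
$$
Then $\operatorname{tr}(WV)=D_{jl}$, and
$$
\nu_i(W)\le C\sqrt{v_jv_l}/n,\qquad\rho(W)\le C\sqrt{\max(v_j,v_l)}/N .
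$$
This choice and the choice $W=0$ in (2) give the upper bound.

For the lower bound, start from $D=\operatorname{diag}(\tau_j^2)/2$ and add $\delta(e_je_l^\top+e_le_j^\top)$. This is allowed for $\delta\le\tau_j\tau_l/4$. For every $W$, the resulting $\Delta$ satisfies
$$
|\operatorname{tr}(W_i\Delta_i)|\le2\delta\min\Big\{\frac{\nu_i(W)}{\sqrt{v_jv_l}},\ \frac{T\rho(W)}{\sqrt{\max(v_j,v_l)}}\Big\}.
$$
Summing over $i$ and using the three terms of (1) shows that $|\Delta|_k\le1$ when $\delta$ is a small multiple of the stated rate. Apply (3). ∎

**Proof of Corollary 2.** Take $M=I$ and $H=G-I$. The matrix $W=H/(Ng)$ satisfies $\operatorname{tr}(WV)=\tau^2$ and $\|W\|_k\le C(N^{-1/2}+\epsilon)/\sqrt g$. Also $\omega_k\le1$.

Conversely, for $\delta\le1$, the parameter pairs $(\sigma^2,\tau^2)=(2,0)$ and $(2-\delta,\delta)$ give $\Delta=\delta H$. For this difference,
$$
|\Delta|_k\le\delta\sqrt{Ng}\,\min\{1,\sqrt N/k\}.
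$$
The result follows from (3) and Theorem 2. ∎
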